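# Asymptotically Optimal Rate Assignment from ACK/NACK Feedback for Slow Band-Limited Rayleigh Fading Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*— The throughput that must be given up when one of finitely many rates is assigned from ACK/NACK signals alone is determined to leading order for slow Rayleigh fading. The Doppler spectrum is band-limited and bounded away from zero on its band, as in Jakes' model. The frame error curves are known, smooth and strictly monotone, with mild tail bounds and simple crossings of the throughput curves. Each signal arrives without error before the next frame. We prove that as the normalized Doppler frequency $\varepsilon$ tends to zero, the least loss relative to perfect channel knowledge is $(K+o(1))\,\varepsilon\ln(1/\varepsilon)$. The constant $K$ is explicit and does not depend on the shape of the spectrum. It is attained by a filtering algorithm with no forced exploration, and also by the Bayesian greedy rule. The matching lower bound holds for every causal policy.**

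***Index Terms*— adaptive rate assignment, ACK/NACK feedback, Jakes' model, tracking loss.**

## I. Introduction

A transmitter that adapts its modulation and coding scheme (MCS) to a fading channel must learn the signal to interference plus noise ratio (SINR). The cheapest source of this knowledge is the ACK/NACK bit that the data link layer returns anyway. Haleem and Chandramouli [1] built a rate assignment method on this bit, using discretized pursuit learning [2] with a moving window and a minimum selection probability, or "bias", for each rate. They raised two questions: whether the method converges, and how much throughput is lost in tracking a time varying channel. Their theorems concern the first question, in a static channel. The second was studied by simulation with Jakes' model [3]. Behind it lies the question of how small the loss can be for *any* method that gives up channel state feedback.

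Aggarwal, Schniter and Koksal [4] formulated the optimal assignment for Markov fading as a partially observable decision process, which is impractical to solve. They asked how much the greedy rule loses against the optimum, and compared it numerically with a genie-aided bound. Estimation limits for ACK/NACK feedback were studied in [5]. Combes et al. [6] obtained optimal algorithms for static channels and sliding window guarantees for varying ones. A recent Thompson sampling scheme is evaluated under Doppler by simulation [7]. In bandit theory, the loss has been bounded in order of magnitude for worst-case smooth drift [8], [9] and for Gauss–Markov drift [10]. To our knowledge, neither the order nor the constant of the optimal loss has been established for the Jakes channel of [1].

In this paper we determine both. Let $\varepsilon$ be the maximum Doppler frequency times the frame duration. We assume Rayleigh fading with a spectrum bounded below on its band, and known, regular error curves, as specified in (A1)–(A3) below. The least long-run loss then satisfies

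$$L(\varepsilon)\sim K\varepsilon\ln\frac1\varepsilon\quad(\varepsilon\to0),\qquad K=\sum_{\theta}p(\theta)\,a_\theta\left(\frac1{J_\theta^-}+\frac1{J_\theta^+}\right).\tag{1}$$

The sum is over the SINR thresholds at which the best MCS changes, and $p$ is the SINR density. For the two schemes that meet at $\theta$, $a_\theta$ is the difference of their throughput slopes and $J_\theta^\pm$ are the Fisher informations of their ACK/NACK bits. The limit is attained with zero bias. The greedy rule attains it too, which answers the question of [4] to leading order for this class of channels.

The algorithm combines Le Cam's one-step correction [11] with the classical causal Wiener filter for a flat spectrum [12], tapered by a Kaiser-type window. The main difficulty is the lower bound. The SINR is not Gaussian, and a nonlinear method might exploit that fact. We show that the law of the whole SINR path is nearly unchanged by adding a small, rapidly decaying band-limited function. The proof uses Hörmander's $\bar\partial$ method for Bézout equations [13] and a Gaussian change of variables in the manner of Ramer [14].

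The model and the algorithm are given in section II, and (1) is proved in section III. Section IV evaluates the constant in an example, and section V concludes.

## II. ACK/NACK Learning and Rate Selection

Time is measured in units of the inverse Doppler frequency, so frame $n$ is sent at time $n\varepsilon$. Its SINR is $\gamma_n=\gamma(n\varepsilon)$, where $\gamma(t)=|h(t)|^2$. The rates are $R_1,\dots,R_r$. At SINR $x$, rate $i$ succeeds with probability $q_i(x)$ and has throughput $D_i(x)=R_iq_i(x)$. Put $\Psi(x)=x^{-1}+e^x$. The following are assumed throughout.

**(A1)** $h$ is a zero-mean, stationary, circularly symmetric complex Gaussian process. Its spectral density $S$ vanishes outside $[-1,1]$ and satisfies $S\ge s_0>0$ on $(-1,1)$.

**(A2)** Each $q_i:(0,\infty)\to(0,1)$ is $C^2$ with $q_i'>0$. For some $\nu$, the functions $1/q_i$, $1/(1-q_i)$, $q_i'$, $1/q_i'$ and $|q_i''|$ are at most $\Psi^\nu$.

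**(A3)** The best rate is unique outside a finite nonempty set $\Theta\subset(0,\infty)$. At each $\theta\in\Theta$ exactly two rates $i_-,i_+$ are best, and $a_\theta=D'_{i_+}(\theta)-D'_{i_-}(\theta)>0$.

With $\bar\gamma=\int S$, the SINR density is $p(x)=e^{-x/\bar\gamma}/\bar\gamma$. Jakes' spectrum $\bar\gamma/(\pi\sqrt{1-\xi^2})$ satisfies (A1). Curves that are logistic in dB satisfy (A2), as do the uncoded QAM curves of [4].

A *policy* selects the index $A_n$ using earlier indices and feedback, and possibly independent randomness. It may know $\varepsilon$, $S$ and the $q_i$. Given $h$, the past and $A_n$, the feedback $Y_n$ is 1 (ACK) with probability $q_{A_n}(\gamma_n)$ and is 0 otherwise. Define

$$\ell_n=\mathbb E\Big[\max_iD_i(\gamma_n)-D_{A_n}(\gamma_n)\Big],\qquad L(\varepsilon)=\inf_{\text{policies}}\ \limsup_{\bar n\to\infty}\frac1{\bar n}\sum_{n=1}^{\bar n}\ell_n .\tag{2}$$

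The Fisher informations in (1) are

$$J_\theta^\pm=\frac{q'_{i_\pm}(\theta)^2}{q_{i_\pm}(\theta)\,(1-q_{i_\pm}(\theta))}.\tag{3}$$

The *greedy rule* selects an index maximizing $\mathbb E[D_i(\gamma_n)\mid A_l,Y_l,\ l<n]$.

Our algorithm needs $\varepsilon$ and the curves $q_i$, but neither $S$ nor $\bar\gamma$. Its parameters are

$$\Lambda=\ln(1/\varepsilon),\quad m=\lceil\ln\Lambda\rceil,\quad M=\lceil\varepsilon^{-2/3}\rceil,\quad \rho=\sqrt\varepsilon\,\Lambda^4,\quad n_0=\lceil2\Lambda^2/\varepsilon\rceil .$$

A moving window first gives the coarse estimate

$$\tilde\gamma_n=\arg\min_{\varepsilon\le x\le1/\varepsilon}\Big|\sum_{j=1}^M\big(q_{A_{n-j}}(x)-Y_{n-j}\big)\Big|.\tag{4}$$

The minimizer is unique because the sum increases strictly with $x$. Each feedback bit is then turned into a nearly unbiased SINR sample,

$$Z_n=\tilde\gamma_n+\frac{Y_n-q_{A_n}(\tilde\gamma_n)}{q'_{A_n}(\tilde\gamma_n)}.\tag{5}$$

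To filter these samples, write $\operatorname{sinc}x=(\sin x)/x$ and define

$$G_{W,\lambda}(t)=2\sinh\frac\lambda2\int_{-W}^W\cos\Big(2\pi\xi t+\frac{\lambda}{2\pi}\ln\frac{W+\xi}{W-\xi}\Big)d\xi,\tag{6}$$

$$b(t)=\Big(\operatorname{sinc}\frac{\sqrt{t^2+\Lambda t}}{m^2}\Big)^{2m}\Big(\operatorname{sinc}\frac{t}{m\Lambda}\Big)^{\lceil\Lambda\rceil}.\tag{7}$$

Let $k=b\,G_{2+1/m,\ \Lambda(1+4/m)}$ and

$$w_j^{(\alpha)}=\int_{\alpha(j-1)\varepsilon}^{\alpha j\varepsilon}k(t)\mathbf 1\{t\le\Lambda^2\}\,dt,\qquad X_n^{(\alpha)}=\sum_{j\ge1}w_j^{(\alpha)}Z_{n-j}.\tag{8}$$

We write $X_n^{\rm long}$ for $\alpha=1$ and $X_n^{\rm short}$ for $\alpha=\Lambda^5$. The long filter provides the accuracy. The short filter protects against rare extreme fades or peaks within the memory of the long one.

### A. Pseudocode of the algorithm

For $n<n_0$ use arbitrary rates, recording $Z_n$ once $n>M$.

**Repeat** for $n\ge n_0$

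1. Compute $\tilde\gamma_n$ from (4).
2. If $\tilde\gamma_n\notin[\frac12\min\Theta,\,2\max\Theta]$, set $\hat\gamma_n=\tilde\gamma_n$. Otherwise let $\hat\gamma_n$ be the point of $[X_n^{\rm short}-\rho,\,X_n^{\rm short}+\rho]$ nearest to $X_n^{\rm long}$.
3. Let $\hat A_n$ be the least index maximizing $D_i(\hat\gamma_n)$, or 1 if $\hat\gamma_n\le0$.
4. Transmit with $A_n=\hat A_n$, receive $Y_n$, and record $Z_n$ from (5).

**End Repeat**

## III. Tracking Loss of Adaptive Rate Assignment

Below, $C$ and $c$ are positive constants depending only on the model and on parameters declared fixed, and $\varepsilon$ is sufficiently small. Put

$$\sigma=\sqrt{\varepsilon\Lambda},\quad \tau=\Lambda^{-1/2},\quad \langle z\rangle=1+|z|,\quad \omega(z)=e^{2\pi|\operatorname{Im}z|}.$$

Let $\mathcal K=[\frac14\min\Theta,\,4\max\Theta]$, and let $\Phi$ be the standard normal distribution function. When frame $n$ is studied we shift time so that frame $n-j$ occurs at $-j\varepsilon$. We write $\mathbb P_x$ for probability given $\gamma(0)=x$. Note that $\Psi(x')\le\Psi(x)^2$ for $x'\in[x/2,2x]$.

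Besides Azuma's inequality and the Paley–Wiener theorems, we use four standard results.

* *Phragmén–Lindelöf* [15]. An entire function of exponential type at most $a$ that is bounded by 1 on $\mathbb R$ is bounded by $e^{a|\operatorname{Im}z|}$.
* *Fernique* [16]. A Gaussian element $X$ of a separable Banach space satisfies $\mathbb P(\|X\|>u)\le Ce^{-cu^2}$.
* *Kirszbraun* [17]. A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.
* *Martingale central limit theorem* [18]. Suppose the entries of a martingale difference array are bounded by constants tending to 0, and the row sums of conditional variances tend in probability to a constant $v\ge0$. Then the row sums tend in law to $\mathcal N(0,v)$.

Let $PW$ be the space of $L^2(\mathbb R)$ functions with spectrum in $[-1,1]$, regarded as entire functions. Let $\mathcal B$ be the Hilbert space of functions $f(z)=f(0)+zf_1(z)$ with $f_1\in PW$, normed by $\|f\|^2=|f(0)|^2+\|f_1\|_2^2$. Then

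$$|f(z)|+|f'(z)|+|f''(z)|\le C\|f\|\langle z\rangle\omega(z),\qquad \|f/\langle t\rangle\|_2\le C\|f\|.\tag{9}$$

The exponentials $e^{2\pi\mathrm i\xi z}$, $|\xi|\le1$, form a bounded continuous family in $\mathcal B$. Hence $PW$ embeds continuously in $\mathcal B$, and the spectral representation makes $h$ a Gaussian element of $\mathcal B$. Its Cameron–Martin space $\mathcal H$ has squared norm $2\int|\hat f|^2/S$. By (A1),

$$\|f\|_{\mathcal H}\le C\|f\|_2\qquad(f\in PW).\tag{10}$$

For any function on $\mathbb C$, put $f^*(z)=\overline{f(\bar z)}$ and $N_f=|f|^2+|f^*|^2$.

### A. The filter and the channel near a change of state

The lower bound uses a companion of $k$, namely $\kappa=b\,G_{2-1/m,\ \Lambda(1-4/m)}$.

**Lemma 1:** Fix an integer $P\ge1$.

(a) We have $k(0)=(4+o(1))\Lambda$ and $\int_0^\infty k^2\le k(0)$. Also $|k(t)|\le C\Lambda^2$ for $t\ge0$, and $|k(t)|\le(\Lambda\langle t\rangle)^{-P}$ for $t\ge\tau/2$. The same holds for $\kappa$.

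(b) If $x$ is entire of exponential type at most $4\pi$ and $|x(t)|\le\Lambda^3\langle t\rangle^2$ on $\mathbb R$, then $\int_0^{\Lambda^2}kx=x(0)+o(\sqrt\varepsilon)$, uniformly in $x$.

(c) $\sqrt\varepsilon\,|\kappa(z)|\le(\Lambda\langle z\rangle)^{-P}\omega(z)^2$ on $\mathbb C$.

*Proof:* Let $1\le W\le3$, $\lambda\ge1$ and $G=G_{W,\lambda}$. For $\operatorname{Re}\zeta>0$ consider

$$\exp\Big(\lambda\int_{-W}^W\frac{d\xi}{\zeta-2\pi\mathrm i\xi}\Big).$$

This function is analytic, has modulus between 1 and $e^{\lambda/2}$, and is $1+O(1/\zeta)$ at infinity. Its boundary value at $\zeta=2\pi\mathrm i\xi$ is

$$\Gamma(\xi)=\exp\Big(\frac\lambda2\mathbf 1\{|\xi|<W\}-\frac{\mathrm i\lambda}{2\pi}\ln\Big|\frac{\xi+W}{\xi-W}\Big|\Big).$$

Thus $\Gamma-1$ and $1-1/\Gamma$ are Fourier transforms of $L^2$ functions supported on $t\ge0$. By (6),

$$\hat G=(|\Gamma|^2-1)/\Gamma=(\bar\Gamma-1)+(1-1/\Gamma).$$

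It follows that $1-1/\Gamma$ is the transform of $G\mathbf 1_{t>0}$.

Expanding $\Gamma$ for $|\xi|\ge2W$, and using $|\Gamma|\ge1$ elsewhere, gives

$$\Big|1-\frac1{\Gamma(\xi)}-\frac{2W\lambda}{1+2\pi\mathrm i\xi}\Big|\le\frac{C\lambda^2}{1+\xi^2}.$$

So $(G(t)-2W\lambda e^{-t})\mathbf 1_{t>0}$ is continuous and bounded by $C\lambda^2$. Hence $G(0)=2W\lambda$ and $|G|\le C\lambda^2$ on $t\ge0$. Parseval's identity gives

$$\int_0^\infty G^2=G(0)-\int\frac{|\Gamma|^2-1}{|\Gamma|^2}\le G(0).$$

For continuous integrable $\varphi$ with spectrum in $[-W,W]$, it also gives

$$\Big|\int_0^\infty G\varphi-\varphi(0)\Big|=\Big|\int\hat\varphi/\bar\Gamma\Big|\le6e^{-\lambda/2}\|\varphi\|_1.\tag{11}$$

Finally, (6) shows that $|G|\le6e^{\lambda/2}$ on $\mathbb R$.

The function $b$ is entire of type at most $2\pi/m$, and $b(0)=1$. We have $t^2+\Lambda t\ge-\Lambda^2/4$, and for real $x$ we have $|\operatorname{sinc}x|\le\min(1,1/|x|)$ and $|\operatorname{sinc}\mathrm ix|\le e^{|x|}$. Therefore

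$$|b(t)|\le\begin{cases}e^{\Lambda/m},&t\in\mathbb R,\\ 1,&t\ge0,\\ (\Lambda^{1/4}\langle t\rangle)^{-m},&t\ge\tau/2,\\ |t|^{-\Lambda/4},&|t|\ge\Lambda^2.\end{cases}\tag{12}$$

Part (a) follows because $m\to\infty$.

For (b), apply (11) to $\varphi=bx$. The error is at most $\sqrt\varepsilon\,e^{-2\Lambda/m}e^{\Lambda/m}\Lambda^C=o(\sqrt\varepsilon)$. By (12), the integral beyond $\Lambda^2$ is $O(\varepsilon)$.

For (c), on $\mathbb R$ we have $\sqrt\varepsilon|\kappa(t)|\langle t\rangle^P\le6e^{-\Lambda/m}(2\Lambda^2)^P$, which decays faster than any power of $\Lambda$. Apply Phragmén–Lindelöf to $\kappa$ and $z^P\kappa$, which have type at most $4\pi$. ∎

We next show that $h$ and $h^*$ are rarely small at the same point. For $Q\ge2$ let

$$\mathcal G_Q=\Big\{f\in\mathcal B:\ \|f\|\le Q,\ \ \sqrt{N_f(z)}\ge Q^{-1}\langle z\rangle^{-36}\omega(z)\ \text{ for all }z\in\mathbb C\Big\}.$$

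Let $\mathcal E_Q$ be the event that $h\in\mathcal G_Q$ and $\Psi(\gamma(t))\le(Q\langle t\rangle)^{c_0}$ for all real $t$.

**Lemma 2:** For a suitable constant $c_0$, uniformly in $x\in\mathcal K$,

$$\mathbb P_x(\|h\|>u)\le Ce^{-cu^2},\qquad \mathbb P_x(\mathcal E_Q^c)\le CQ^{-1/9}.$$

*Proof:* Write $h=h^\circ+h(0)\varrho$, where $\varrho$ is the normalized covariance and $h^\circ$ is independent of $h(0)$. Fernique's theorem gives the first bound. With stationarity and $|\varrho|\le1$ on $\mathbb R$, it also gives a Gaussian tail for $\sup_{[l,l+1]}|h|$ under $\mathbb P_x$, uniformly in $l\in\mathbb Z$. A union bound yields $e^{\gamma(t)}\le(Q\langle t\rangle)^C$ for all $t$, except with probability $C/Q$. On $\mathcal G_Q$ we have $1/\gamma(t)\le2Q^2\langle t\rangle^{72}$. It remains to bound $\mathbb P_x(h\notin\mathcal G_Q)$ for large $Q$.

For $\varphi\in PW$, complex coefficients $c_l$ and complex points $z_l$, Cauchy–Schwarz and (A1) give

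$$\Big|\sum c_l\varphi(z_l)\Big|^2\le s_0^{-1}\|\varphi\|_2^2\ \mathbb E\Big|\sum c_lh(z_l)\Big|^2 .$$

Fix $z$ with $y=\operatorname{Im}z\neq0$. Let $\psi(w)=\operatorname{sinc}^3(2\pi(w-\operatorname{Re}z)/3)$, so that $|\psi(z)|\ge c\langle z\rangle^{-3}\omega(z)$. Take $\varphi=w\psi$ and then $\varphi=w(w-\bar z)\psi$. Both have $L^2$ norm at most $C\langle z\rangle^2$. We obtain

$$\operatorname{Var}(h(z)\mid h(0))\ge\frac{c|z|^2\omega(z)^2}{\langle z\rangle^{10}},\qquad \operatorname{Var}(h(z)\mid h(0),h(\bar z))\ge\frac{c|z|^2y^2\omega(z)^2}{\langle z\rangle^{10}}.$$

The conditional laws are circular Gaussian about their means. So for $\beta>0$, with $v=C\beta^2\langle z\rangle^{10}|z|^{-2}$,

$$\mathbb P_x\big(\sqrt{N_h(z)}\le\beta\omega(z)\big)\le\min(v,\,v^2/y^2)\le v^{5/4}|y|^{-1/2}.\tag{13}$$

Put $Q_0=Q^{1/18}$ and $\beta(z)=Q^{-1}\langle z\rangle^{-36}$, and suppose $\|h\|\le Q_0$. By (9), $\sqrt{N_h}/\omega$ has local Lipschitz constant at most $CQ_0\langle z\rangle$. It equals $\sqrt{2x}$ at 0, so it is at least $c$ on a disc $|z|\le2c_1/Q_0$.

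If this function is below $\beta(z_0)$ at some $z_0$, it is below $C\beta(z)$ on the disc of radius $\beta(z_0)/(Q_0\langle z_0\rangle)$ about $z_0$. That disc lies in $|z|\ge c_1/Q_0$. Consequently, with $d^2z$ denoting area,

$$\int_{|z|\ge c_1/Q_0}\mathbf 1\{\sqrt{N_h}\le C\beta\omega\}\,\frac{Q_0^2\langle z\rangle^2}{\beta(z)^2}\,d^2z\ge c .$$

By (13), the expectation of this integral is at most

$$CQ_0^{9/2}Q^{-1/2}\int\langle z\rangle^{-3}|y|^{-1/2}d^2z\le CQ^{-1/4}.$$

Markov's inequality and $\mathbb P_x(\|h\|>Q_0)\le CQ_0^{-2}$ finish the proof. ∎

Call frame $n$ *regular* for a policy if

$$n>1/\varepsilon\quad\text{and}\quad\varepsilon\sum_{1\le j\le1/\varepsilon}\ell_{n-j}\le\varepsilon^{0.9}.$$

Fix $\theta\in\Theta$, a bounded interval $I$ of positive length, and a side $s\in\{-,+\}$. The event that the channel is near $\theta$ and arrives from side $s$ is

$$\Omega_{I,s}=\{\gamma(0)\in\theta+\sigma I,\ \operatorname{sign}\gamma'(0)=-s\}.$$

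Now $h'(0)$ is a purely imaginary multiple of $h(0)$ plus an independent nondegenerate circular Gaussian. So under $\mathbb P_x$, $\gamma'(0)$ is centered normal with variance proportional to $x$. Hence

$$\mathbb P(\Omega_{I,s})=(\tfrac12+o(1))\,p(\theta)\,|I|\,\sigma.\tag{14}$$

**Lemma 3:** Let frame $n$ be regular. Given $\Omega_{I,s}$, with probability tending to one, $\sup_{0\le t\le\tau}|\gamma(-t)-\theta|\le C\Lambda^{-1/4}$ and at most $2\varepsilon^{-0.9}$ of the indices $1\le j\le\tau/\varepsilon$ have $A_{n-j}\ne i_s$.

*Proof:* With conditional probability tending to one, $\|h\|\le\Lambda^{1/8}$ and $|\gamma'(0)|\ge\Lambda^{-1/8}$. On this event $|\gamma'|+|\gamma''|\le C\Lambda^{1/4}$ on $[-1,0]$, which gives the first claim.

By Taylor's theorem, for $\varepsilon^{0.1}\le t\le\tau$ the value $\gamma(-t)$ then lies on side $s$ of $\theta$, at distance at least $\varepsilon^{0.2}$. By (A3), any rate other than $i_s$ loses at least $c\varepsilon^{0.2}$ at such a time. By regularity and (14), the conditional expected number of such choices on this event is at most

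$$C\varepsilon^{-0.1}/(\varepsilon^{0.2}\sigma)\le C\varepsilon^{-0.8}.$$

Apply Markov's inequality, and add the at most $\varepsilon^{-0.9}$ indices with $j\varepsilon<\varepsilon^{0.1}$. ∎

Thus the exceptional frames contribute $o(1)$ to any sum whose terms are at most $\varepsilon\Lambda^4$. The last lemma is the key to the lower bound.

**Lemma 4:** Fix $Q\ge2$ and let $\eta>0$ be sufficiently small. Let $g$ be entire and real on $\mathbb R$, with $|g(z)|\le\eta\langle z\rangle^{-223}\omega(z)^2$. Let $F$ be any $[0,1]$-valued Borel function of finitely many samples of a path. Then

$$\mathbb E\big[\mathbf 1\{h\in\mathcal G_Q\}F(\gamma+g)\big]\le e^{2\sqrt\eta}\,\mathbb EF(\gamma)+2e^{-c/\sqrt\eta}.\tag{15}$$

The constant $c$ and the admissible range of $\eta$ do not depend on $g$, $F$ or the number of samples.

*Proof:* We construct a small Lipschitz map $U$ with $|h+U(h)|^2=|h|^2+g$ on $\mathbb R$, and then change variables.

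*The linear equation.* For $f\in\mathcal G_{2Q}$ define

$$\mu_f=\frac{g\ \overline{f\,(f^*)'-f^*f'}}{N_f^2},\qquad \chi_f(z)=\frac1\pi\int\frac{\mu_f(\zeta)}{z-\zeta}\,d^2\zeta,\qquad V(f)=\frac{g\,\overline{f^*}}{N_f}-\chi_ff .$$

We have $N_f\ge c\langle z\rangle^{-72}\omega^2$. By (9), both $N_f$ and $f(f^*)'-f^*f'$ are bounded by $C\langle z\rangle^2\omega^2$. At each $z$ they are also Lipschitz in $f\in\mathcal G_{2Q}$ with that same constant. Hence $N_f^{-2}$ is Lipschitz in $f$ with constant $C\langle z\rangle^{218}\omega^{-4}$.

It follows that each of

$$|\mu_f|\le C\eta\langle z\rangle^{-3},\qquad |\chi_f|\le C\eta\langle z\rangle^{-1},\qquad |g\overline{f^*}/N_f|\le C\eta\langle z\rangle^{-3}\omega\tag{16}$$

holds, and that each right side is also a Lipschitz constant in $f$. The middle bound uses $\int\langle\zeta\rangle^{-3}|z-\zeta|^{-1}d^2\zeta\le C\langle z\rangle^{-1}$.

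Direct differentiation gives $\bar\partial(g\overline{f^*}/N_f)=\mu_ff$. Also $\bar\partial\chi_f=\mu_f$ in distributions. By Weyl's lemma $V(f)$ is entire. By (9) and (16) it is $O(\omega)$ and square integrable on $\mathbb R$, so $V(f)\in PW$. The same bounds give

$$\|V(f)\|_2\le C\eta,\qquad\|V(f)-V(\tilde f)\|_2\le C\eta\|f-\tilde f\|.\tag{17}$$

Since $g^*=g$ and $N_f^*=N_f$, we have $\mu_f^*=-\mu_f$ and $\chi_f^*=-\chi_f$. Hence $V(f)^*=g\bar f/N_f+\chi_ff^*$. Using also $|g|\le C\eta N_f$, we obtain

$$f^*V(f)+fV(f)^*=g,\qquad N_{V(f)}\le C\eta^2N_f.\tag{18}$$

*The quadratic equation.* For $h\in\mathcal G_Q$, consider the set

$$\{f\in\mathcal B:\ \|f-h\|\le Q,\ N_{f-h}\le N_h/4\text{ on }\mathbb C\}.$$

It is closed and contained in $\mathcal G_{2Q}$, and its members satisfy $N_f\le9N_h/4$. By (17) and (18), for small $\eta$ the map $f\mapsto h+V(f)/2$ is a contraction of this set into itself. Let $f_h$ be its fixed point and put $U(h)=V(f_h)$. On the real line,

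$$|h+U(h)|^2-|h|^2=2\operatorname{Re}\big(\overline{f_h}\,V(f_h)\big)=g.\tag{19}$$

By (17), $h\mapsto f_h$ is 2-Lipschitz. By (10), $U:\mathcal G_Q\to\mathcal H$ is therefore bounded by $C\eta$ and is $C\eta$-Lipschitz for the norm of $\mathcal B$. Extend $U$ to all of $\mathcal B$ with these two properties, using Kirszbraun's theorem followed by projection onto a ball.

*The change of variables.* Expand $h=\sum_lx_l\phi_l$, where the $x_l$ are independent standard normals and $(\phi_l)$ is an orthonormal basis of the real Hilbert space $\mathcal H$. The series converges almost surely in $\mathcal B$, and $\sum_l\|\phi_l\|^2=\mathbb E\|h\|^2<\infty$.

For $x\in\mathbb R^d$ let $U_d(x)$ consist of the first $d$ coordinates of $U(\sum_{l\le d}x_l\phi_l)$. Its $l$th partial derivative has norm at most $C\eta\|\phi_l\|$. So $|U_d|$ and the Frobenius norm of the Jacobian $\nabla U_d$ are at most $\eta_1=C\eta$ almost everywhere, uniformly in $d$.

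For $|t|\le1/(2\eta_1)$, the map $x\mapsto x+tU_d(x)$ is a bi-Lipschitz bijection. The power series of the logarithm gives

$$|\ln\det(I+t\nabla U_d)-t\operatorname{tr}\nabla U_d|\le t^2\eta_1^2.$$

Put $\Delta=\operatorname{tr}\nabla U_d-x\cdot U_d$. For Borel $\varphi:\mathbb R^d\to[0,1]$, the change of variables formula reads

$$\mathbb E\varphi(x)=\mathbb E\big[\varphi(x+tU_d)\,e^{t\Delta+r_t(x)}\big],\qquad|r_t|\le2t^2\eta_1^2 .$$

Taking $\varphi=1$ and $t=-1/(2\eta_1)$ gives $\mathbb Ee^{-\Delta/(2\eta_1)}\le2$. Hence $\mathbb P(\Delta<-\sqrt\eta)\le2e^{-c/\sqrt\eta}$. Taking $t=1$ now gives

$$\mathbb E\varphi(x+U_d)\le e^{2\sqrt\eta}\,\mathbb E\varphi(x)+2e^{-c/\sqrt\eta}.$$

Let $d\to\infty$. For continuous $F$, this bounds $\mathbb EF(|h+U(h)|^2)$ by the right side of (15). The bound extends to Borel $F$ by approximation in $L^1$ of the sum of the two laws of the sample vector. Restricting to $h\in\mathcal G_Q$ and using (19) proves (15). ∎

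### B. Asymptotic Theorems

The recommendation $\hat A_n$ can be computed from the history of any policy. Let $\hat\ell_n$ be the loss $\ell_n$ of (2) with $\hat A_n$ in place of $A_n$. Theorem 1 bounds $\hat\ell_n$ however the earlier rates were chosen. Theorem 2 gives the sharp constant at regular frames. Corollary 1 combines the two for our algorithm and for the greedy rule. Theorem 3 shows that no policy does better.

Limits are proved along arbitrary sequences of values $\varepsilon\to0$, policies and frames. The $o(1)$ terms are therefore uniform over policies and frames.

**Theorem 1:** Under (A1)–(A3), $\hat\ell_n\le C\varepsilon\Lambda^8$ for every policy and every $n\ge n_0$.

*Proof:* We discard events of probability $O(\varepsilon^2)$ freely. In particular we assume $\|h\|\le\Lambda$, so that $|\gamma(t)|+|\gamma'(t)|\le C\Lambda^2\langle t\rangle^2$. Condition on $h$.

By Azuma's inequality and a union bound we may assume that

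$$\Big|\sum_{j=1}^M\big(Y_{l-j}-q_{A_{l-j}}(\gamma_{l-j})\big)\Big|\le\Lambda\sqrt M$$

for all $l$ with $0\le n-l\le\lceil\Lambda^2/\varepsilon\rceil$. Within each such window the SINR moves by at most $\Lambda^C\varepsilon^{1/3}$.

Call frame $l$ *moderate* if $\Psi(\gamma_l)\le\Lambda^{C_1}$, where $C_1$ is any fixed constant. For a moderate frame all $q_i'$ are at least $\Lambda^{-C}$ on $[\gamma_l/2,2\gamma_l]$. Since $M\varepsilon^{0.3}\Lambda^{-C}\gg\Lambda\sqrt M$, the sum in (4) is negative at $\gamma_l-\varepsilon^{0.3}$ and positive at $\gamma_l+\varepsilon^{0.3}$. Thus

$$|\tilde\gamma_l-\gamma_l|\le\varepsilon^{0.3}.\tag{20}$$

The same sign argument shows that $\gamma_n>4\max\Theta$ implies $\tilde\gamma_n>2\max\Theta$. Likewise $\gamma_n<\frac14\min\Theta$ implies $\tilde\gamma_n<\frac12\min\Theta$. Together with (20), this shows that $\hat A_n$ is the best rate unless $\gamma_n\in\mathcal K$ and step 2 uses the filters. Assume that case from now on.

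For moderate frames define

$$e_l=\mathbf 1\{|\tilde\gamma_l-\gamma_l|\le\varepsilon^{0.3}\}\,\frac{Y_l-q_{A_l}(\gamma_l)}{q'_{A_l}(\tilde\gamma_l)}.$$

Given $h$, these are martingale differences with $|e_l|\le\Psi(\gamma_l)^{2\nu}$. By (20) and Taylor's theorem, $Z_l=\gamma_l+e_l+O(\Lambda^C\varepsilon^{0.6})$.

We have $\sum_j|w_j^{(\alpha)}|\le C\Lambda^4$. Replacing $\gamma(-j\varepsilon)$ by $\gamma(-t/\alpha)$ inside the integrals (8) changes $\sum_jw_j^{(\alpha)}\gamma_{n-j}$ by at most $\varepsilon\Lambda^C$. Since $\gamma=hh^*$ has type at most $4\pi$, Lemma 1(b) applies. Whenever all frames used by the filter are moderate, we obtain

$$X_n^{(\alpha)}=\gamma_n+\sum_jw_j^{(\alpha)}e_{n-j}+o(\sqrt\varepsilon).\tag{21}$$

The short filter covers a time of at most $\Lambda^{-3}+\varepsilon$, during which $\gamma$ moves by $O(1/\Lambda)$. Its frames are therefore moderate, with $|e_l|\le C$. By Cauchy–Schwarz its squared weights sum to at most $\Lambda^5\varepsilon\int_0^\infty k^2\le C\varepsilon\Lambda^6$. Azuma's inequality gives $|X_n^{\rm short}-\gamma_n|\le\rho$, except with probability $2e^{-c\Lambda^2}$. The interval in step 2 then contains $\gamma_n$, so

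$$|\hat\gamma_n-\gamma_n|\le2\rho,\quad\text{and }\hat\gamma_n\text{ lies between }\gamma_n\text{ and }X_n^{\rm long}.\tag{22}$$

A loss now requires a threshold $\theta$ between $\gamma_n$ and $\hat\gamma_n$, and it is at most $(a_\theta+o(1))|\gamma_n-\theta|$. Since $p$ is bounded, $\hat\ell_n\le C\rho^2$. ∎

**Theorem 2:** Under (A1)–(A3), $\hat\ell_n\le(K+o(1))\varepsilon\Lambda$ for every policy and every regular frame $n\ge n_0$.

*Proof:* We continue from (22), near a fixed threshold $\theta$, with $w_j=w_j^{(1)}$. Let

$$\mathcal A=\mathcal E_{\Lambda^{72}}\cap\{\|h\|\le\Lambda^{1/8}\}.$$

By Lemma 2, $\mathbb P_x(\mathcal A^c)\le C\Lambda^{-8}$. So $\mathcal A^c$ contributes at most $C\Lambda^{-8}\rho^2=o(\sigma^2)$ to the loss.

On $\mathcal A$ all frames of the long filter are moderate, and $|e_{n-j}|\le(\Lambda\langle j\varepsilon\rangle)^C$. By Lemma 1(a) with $P$ large, the bounds on the terms of (21) with $j\varepsilon>\tau$ have squares summing to at most $\varepsilon\Lambda^{-4}$. By Azuma's inequality these terms sum to at most $\sqrt\varepsilon/\Lambda$ in modulus, outside an event that we discard. Hence

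$$X_n^{\rm long}-\gamma_n=\sigma(\Xi+o(1)),\qquad\Xi=\sigma^{-1}\sum_{j\le\tau/\varepsilon}w_je_{n-j}.$$

On $\mathcal A$ the SINR moves by $O(\Lambda^{-1/4})$ over $[-\tau,0]$, so $|e_{n-j}|\le C$ in this sum. Lemma 1(a) gives

$$w_j^2/\sigma^2\le C\varepsilon\Lambda^3,\qquad\sum_{j\le\tau/\varepsilon}w_j^2/\sigma^2\le4+o(1).$$

Thus $\mathbb P(|\Xi|>u\mid h)\le2e^{-cu^2}$ on $\mathcal A$. For fixed $u_0\ge1$, the region $|\gamma_n-\theta|>u_0\sigma$ contributes at most $C\sigma^2\int_{u_0}^\infty ue^{-cu^2}du$.

Pass to a subsequence on which $\sum_{j\le\tau/\varepsilon}w_j^2/\sigma^2\to v\le4$. Condition on $\Omega_{I,s}\cap\mathcal A$. This event depends only on $h$, so the martingale property is preserved. By Lemma 3 and (20), the sum of conditional variances of $\Xi$ tends in probability to $v/J_\theta^s$. Therefore $\Xi$ tends in law to $\mathcal N(0,v/J_\theta^s)$.

If $I$ is at distance $u>0$ from zero, (22) now bounds the conditional probability of a wrong rate by $\Phi(-u\sqrt{J_\theta^s}/2)+o(1)$. Partition $[-u_0,u_0]$ into short intervals and use (14). Let the mesh tend to zero and then $u_0\to\infty$. Since

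$$\int_0^\infty u\,\Phi(-u\sqrt J/2)\,du=\frac1J,\tag{23}$$

we obtain

$$\limsup\frac{\hat\ell_n}{\sigma^2}\le\sum_{\theta,s}\frac{p(\theta)a_\theta}{2}\int_{\mathbb R}|u|\,\Phi\Big(-\frac{|u|\sqrt{J_\theta^s}}2\Big)du=K.\qquad∎$$

**Corollary 1:** Under (A1)–(A3), the algorithm of section II and the greedy rule both satisfy $\ell_n\le(K+o(1))\varepsilon\Lambda$ for all $n\ge2n_0$.

*Proof:* For the algorithm, $\ell_n=\hat\ell_n$. For the greedy rule, $\ell_n\le\hat\ell_n$, because $\hat A_n$ is a function of the same history. By Theorem 1, every frame $n\ge2n_0$ is regular for both. Apply Theorem 2. ∎

**Theorem 3:** Under (A1)–(A3),

$$\lim_{\varepsilon\to0}\frac{L(\varepsilon)}{\varepsilon\ln(1/\varepsilon)}=K,$$

and both policies of Corollary 1 attain this limit. Moreover, if $\varepsilon\bar n\to\infty$, every policy has average loss at least $(K-o(1))\varepsilon\Lambda$ over its first $\bar n$ frames.

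*Proof:* We first show that $\ell_n\ge(K-o(1))\sigma^2$ at regular frames.

*Pairing paths across a threshold.* Fix $\theta$, a large $Q$, a number $\delta>0$ and an integer $l\ge1$. Let $I=((l-1)\delta,\,l\delta)$, with midpoint $u$. Put

$$g(t)=2u\sigma\,\kappa(-t)/\kappa(0).$$

Adding $g$ moves $\gamma(0)$ from $\theta-\sigma I$ onto $\theta+\sigma I$. By Lemma 1(c), Lemma 4 applies with $\eta=\Lambda^{-4}$. The additive error in (15) is then $2e^{-c\Lambda^2}=o(\sigma)$. On $\mathcal E_Q$ we also have $|g|\le\gamma/2$ on $\mathbb R$.

Let $\pi_x(i)$ be the probability that the policy selects $i$ at frame $n$ when the SINR path is $x$. This is a Borel function of finitely many samples. Define

$$\Pi=\mathbb P(\gamma(0)\in\theta-\sigma I,\ A_n\ne i_-)+\mathbb P(\gamma(0)\in\theta+\sigma I,\ A_n\ne i_+).$$

By (A3), these two intervals contribute at least $(a_\theta-o(1))(l-1)\delta\sigma\,\Pi$ to $\ell_n$.

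Apply Lemma 4 to

$$F(x)=\mathbf 1\{x(0)\in\theta+\sigma I\}\,(1-\pi_x(i_+)),$$

taking $F=0$ if a sample is not positive. This gives

$$\Pi\ge(1-o(1))\,\mathbb E\Big[\mathbf 1\{\mathcal E_Q,\ \gamma(0)\in\theta-\sigma I\}\big(2-\pi_\gamma(i_-)-\pi_{\gamma+g}(i_+)\big)\Big]-o(\sigma).\tag{24}$$

Let $\mathcal L$ be the likelihood ratio of the history under $\gamma+g$ relative to $\gamma$. Then

$$2-\pi_\gamma(i_-)-\pi_{\gamma+g}(i_+)\ge1-\pi_\gamma(i_-)+\pi_{\gamma+g}(i_-)\ge\mathbb E[\min(1,\mathcal L)\mid h].\tag{25}$$

*The likelihood ratio.* The selection probabilities of the policy cancel in $\mathcal L$. So $\mathcal L=\prod_{j=1}^{n-1}(1+d_j)$, where

$$d_j=\frac{\big(q(x+g(-j\varepsilon))-q(x)\big)\big(Y_{n-j}-q(x)\big)}{q(x)(1-q(x))},\qquad q=q_{A_{n-j}},\quad x=\gamma_{n-j}.$$

Given $h$, these are martingale differences in the order of transmission. On $\mathcal E_Q$, (A2) gives $|d_j|\le C|g(-j\varepsilon)|\langle j\varepsilon\rangle^C$. By Lemma 1(a), both $\max_j|d_j|$ and $\sum_{j>\tau/\varepsilon}d_j^2$ have deterministic bounds tending to zero. Also $g(-j\varepsilon)^2\le C\varepsilon\Lambda^3$.

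Lemma 1(c) and Cauchy's estimate give $|\kappa'|\le C\varepsilon^{-1/2}$ on $\mathbb R$. Thus the Riemann sum $\varepsilon\sum_{j\le\tau/\varepsilon}\kappa(j\varepsilon)^2$ exceeds $\int_0^\tau\kappa^2$ by at most $C\sqrt\varepsilon\Lambda^2$. Hence

$$\sum_{j\le\tau/\varepsilon}g(-j\varepsilon)^2\le\frac{4u^2\Lambda}{\kappa(0)}+o(1)=u^2+o(1).$$

Pass to a subsequence on which this sum tends to $v\le u^2$.

By Lemma 2, $\mathbb P(\mathcal E_Q\mid\Omega_{-I,s})\ge1-CQ^{-1/9}\ge\frac12$, where this $C$ does not depend on $Q$ or $I$. Condition on $\Omega_{-I,s}\cap\mathcal E_Q$. By Lemma 3, the sum of conditional variances of the $d_j$ tends in probability to $vJ_\theta^s$. So does $\sum_jd_j^2$, because $\sum_j\mathbb Ed_j^4\to0$.

Expanding the logarithm and applying the central limit theorem, we find that $\ln\mathcal L$ tends in law to $\mathcal N(-vJ_\theta^s/2,\ vJ_\theta^s)$. Therefore

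$$\mathbb E\big[\min(1,\mathcal L)\mid\Omega_{-I,s}\cap\mathcal E_Q\big]\to2\Phi\big(-\sqrt{vJ_\theta^s}/2\big)\ge2\Phi\big(-u\sqrt{J_\theta^s}/2\big).\tag{26}$$

Combine (14) and (24)–(26). Sum over the thresholds and over $l\le l_0$, with $l_0$ fixed. This yields

$$\liminf\frac{\ell_n}{\sigma^2}\ge(1-CQ^{-1/9})\sum_{\theta,s}p(\theta)a_\theta\sum_{l\le l_0}(l-1)\delta^2\,\Phi\Big(-\frac{(l-\frac12)\delta\sqrt{J_\theta^s}}2\Big).$$

Let $Q\to\infty$, $l_0\to\infty$ and $\delta\to0$, in that order. By (23) the right side tends to $K$.

*Averaging.* We may suppose that $\sum_{n\le\bar n}\ell_n\le\bar nK\varepsilon\Lambda$, since otherwise there is nothing to prove. Each $\ell_n$ appears in at most $1/\varepsilon$ of the sums defining regularity. The number of irregular frames is therefore at most

$$1/\varepsilon+\bar nK\varepsilon^{0.1}\Lambda=o(\bar n).$$

The bound at regular frames now gives the stated average loss. This holds uniformly for $\bar n\ge\varepsilon^{-2}$, so $L(\varepsilon)\ge(K-o(1))\varepsilon\Lambda$. Corollary 1 gives the reverse inequality. ∎

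## IV. Numerical Results

The constant is easy to evaluate from the error curves. Take rates of 0.12 and 0.24 Mb/s, an average SINR of 0 dB, and the illustrative curves

$$q_1(x)=\frac{x^4}{x^4+1/9},\qquad q_2(x)=\frac{x^4}{x^4+11/9}.$$

The only threshold is $\theta=1$, where $q_1=0.9$ and $q_2=0.45$. There $a_\theta=0.1944$ Mb/s, $J_\theta^-=1.44$ and $J_\theta^+=3.96$. Thus $K\approx67.7$ kb/s.

Upward changes of state account for 73% of $K$. They must be detected through the lower rate, whose feedback is less informative. Table I evaluates the leading term for the 2 GHz carrier and 0.667 ms frame of [1].

| speed (km/h) | $\varepsilon$ | $K\varepsilon\ln(1/\varepsilon)$ (kb/s) |
|---|---|---|
| 0.2 | $2.47\times10^{-4}$ | 0.14 |
| 0.5 | $6.18\times10^{-4}$ | 0.31 |
| 1 | $1.24\times10^{-3}$ | 0.56 |
| 3 | $3.71\times10^{-3}$ | 1.40 |

TABLE I. Leading term of the optimal loss in the example.

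These entries are values of the formula and are not simulation results. We have not bounded the $o(1)$ term at a given speed. The parameters in section II were chosen for the proof and are not tuned for these values of $\varepsilon$.

## V. Conclusions

For slow band-limited Rayleigh fading and known error curves satisfying (A1)–(A3), the cost of assigning rates from ACK/NACK signals alone is $(K+o(1))\varepsilon\ln(1/\varepsilon)$. The spectrum enters only through its bandwidth and total power. A windowed estimate and two linear filters attain this cost, and so does the greedy rule. Forced exploration gains nothing to leading order, because the feedback of the rate in use already locates the next threshold as accurately as is worthwhile. The analysis does not cover step-shaped error curves, whose Fisher information degenerates, or spectra with gaps or unbounded support.
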